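# Optimal hindsight policy gradients under an evaluation budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The per-decision hindsight policy gradient lets an agent learn about many goals from an episode devoted to one of them. It requires a positive policy, and its variance can be arbitrarily larger than the variance obtained without hindsight. Weighting by the mixture of all goals removes both problems, but requires evaluating the policy for every goal. In this paper, we determine what can be achieved by evaluating only the goals that were rewarded and $K$ others. We present a normalized hindsight policy gradient that is unbiased for every policy and every $K\geq1$. Each of its terms dominates both its original counterpart and its counterpart without hindsight, under every convex loss. For uniformly distributed goals, each term is exactly optimal, on every problem, among unbiased estimators that use the same history and budget and treat goal names and reward signs symmetrically. Without that symmetry, it is minimax optimal. We also determine, up to universal constants, the budget needed to approximate the full mixture, even if bias and adaptive stopping are allowed.

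## 1 Introduction

An agent with a goal-conditional policy receives a goal at the start of each episode and acts according to both its state and that goal. When rewards are sparse, most episodes miss their goal and contribute nothing to a conventional gradient estimate. *Hindsight* recovers information from such episodes by considering the goals that they did achieve (Andrychowicz et al., 2017).

Rauber et al. (2019) brought hindsight to policy gradient methods. Their per-decision theorem weights each reward by the likelihood of the preceding actions under an alternative goal, divided by their likelihood under the original goal. They found the resulting estimator unstable and replaced it by a biased one. They also identified computational cost as the main drawback of their approach, and left the analysis of variance open.

Later work has combined these ratios with trust regions (Zhang et al., 2019), avoided them through a variational objective (Tang & Kucukelbir, 2021), and removed hindsight bias from methods based on value functions (Blier & Ollivier, 2021; Schramm et al., 2022). Efficiency bounds for policy gradients are also known (Huang & Jiang, 2020; Kallus & Uehara, 2020), but they do not account for the cost of evaluating a policy for many goals.

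The closest work belongs to *multiple importance sampling*. The balance heuristic divides by the mixture of all sampling distributions (Veach & Guibas, 1995), and has been applied to policy gradients (Tirinzoni et al., 2019). Cheaper unbiased versions use a partial or random mixture (Elvira et al., 2015; Medina-Aguayo & Everitt, 2019; West et al., 2020). The device behind random mixtures goes back to unbiased ratio estimation (Lahiri, 1951; Midzuno, 1952) and to the sampling of alternatives (McFadden, 1978). Our identity uses this device, together with the idea of summing exactly over important terms and sampling the rest (Botev et al., 2017).

These works construct and compare particular weights. In this paper, we identify the *best possible* estimator for each number of policy evaluations (Theorems 5.1 and 5.2) and determine how many evaluations are needed (Theorem 5.3). We also give guarantees for the whole return that do not degrade with the horizon (Theorem 4.4). To our knowledge, these results are new. The proof of Theorem 5.1 adapts the classical completeness argument for symmetric statistics (Halmos, 1946; Royall, 1968; Särndal, 1976). In our setting, the sampling probabilities are themselves unknown, and unbiasedness is required only on average over trajectories.

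## 2 Preliminaries

Episodes last $T$ steps, and the sets of states, actions, and goals are finite. Each state includes its time step. Unless stated otherwise, the original goal $G$ is drawn from a known distribution $p$ with full support. The policy $p(a\mid s,g,\theta)$ is differentiable on an open set of parameters, and the reward $r(s,g)$ is known for every goal at every visited state.

For a history $h=(s_1,a_1,\ldots,a_{t-1},s_t)$, define

$$D(h)=p(s_1)\prod_{k<t}p(s_{k+1}\mid s_k,a_k),\qquad L_t(g)=\prod_{k<t}p(a_k\mid s_k,g,\theta).$$

The random history $H_t$ equals $h$ with probability $D(h)L_t(g)$ under goal $g$. Quantities with subscript $t$ depend implicitly on $h$. For a distribution $\mu$ over goals, let

$$Z_t(\mu)=\sum_g\mu(g)L_t(g).$$

We write $\delta_g$ for the point mass at $g$. The expected return is $\eta=\sum_t\eta_t$, where $\eta_t=\mathbb E[r(S_t,G)]$.

A goal is *active* at step $t$ if $r(s_k,g)\neq0$ for some $k\leq t$. We denote the active goals by $\mathcal G_t$ and the inactive goals by $\mathcal I_t$.

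A policy is *positive* if all of its action probabilities are positive. We do not assume this. Our setting therefore includes episodes that end when their goal is reached: the policy then takes, with probability one, an action that leads to an absorbing state without rewards.

## 3 Hindsight policy gradients

This section recalls the three estimators against which ours will be compared. Define

$$f_t(g)=r(s_t,g)\sum_{k<t}\nabla\log p(a_k\mid s_k,g,\theta),\qquad F_t=\sum_{g\in\mathcal G_t}p(g)L_t(g)f_t(g),$$

with $f_t(g)=0$ if $L_t(g)=0$. A non-negative differentiable function has zero gradient wherever it vanishes, so $r(s_t,g)\nabla L_t(g)=L_t(g)f_t(g)$ in every case. Therefore,

$$\nabla\eta_t=\sum_hD(h)F_t.\tag{1}$$

The *conventional*, *hindsight*, and *full mixture* estimators of $\nabla\eta_t$ are

$$X^{\rm c}_t=f_t(G),\qquad X^{\rm h}_t=\frac{F_t}{L_t(G)},\qquad X^*_t=\frac{F_t}{Z_t(p)}=\mathbb E[X^{\rm c}_t\mid H_t].$$

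After exchanging its two sums over time, Theorem 4.2 of Rauber et al. (2019) reads as follows.

**Theorem 3.1** (Per-decision hindsight policy gradient). *For a positive policy and any goal $g'$, we have $\nabla\eta=\mathbb E[\sum_tX^{\rm h}_t\mid G=g']$.*

Computing $X_t^{\rm h}$ requires evaluating the policy only for $G$ and the active goals. Computing $X_t^*$ requires evaluating it for every goal.

## 4 Normalized hindsight policy gradients

This section generalizes Theorem 3.1 and analyzes the resulting estimators. Appendix A contains the proofs.

Suppose that $G$ is drawn from a distribution $q$. For each history $h$, let $\rho_h$ be a finitely supported law on goal distributions $\mu$ whose mean is $q$. We call a random goal distribution $M_t$ a *sketch* of $q$ if

$$\mathbb P(M_t=\mu\mid H_t=h,G=g)=\rho_h(\mu)\,\frac{\mu(g)}{q(g)}.\tag{2}$$

**Theorem 4.1** (Normalized per-decision hindsight policy gradient). *Let $G\sim q$, and let each $M_t$ be a sketch of $q$. Suppose that $Z_t(\mu)>0$ whenever $D(h)F_t\neq0$ and $\rho_h(\mu)>0$. Then*

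$$\nabla\eta=\mathbb E\left[\sum_{t=1}^T\sum_{g\in\mathcal G_t}\frac{p(g)L_t(g)}{Z_t(M_t)}\,f_t(g)\right],$$

*and the term for step $t$ has mean $\nabla\eta_t$.*

Theorem 3.1 is the case $M_t=q=\delta_{g'}$. If the sketch gives positive mass to every active goal, the hypothesis holds for every policy. From now on, $q=p$.

Our main estimator uses the following construction. Form a list of goals that starts with $G$. If $p$ is uniform, continue with the other goals in uniformly random order. Otherwise, continue with independent draws from $p$. For $K\geq1$, let $\mathcal C_t$ consist of the first $K$ entries that belong to $\mathcal I_t$, counted with multiplicity, or of all such entries if there are fewer. Define

$$M_t=\sum_{g\in\mathcal G_t}p(g)\delta_g+\frac{p(\mathcal I_t)}{|\mathcal C_t|}\sum_{g\in\mathcal C_t}\delta_g,\qquad Y_t=\frac{F_t}{Z_t(M_t)},\tag{3}$$

omitting the second sum if $\mathcal I_t$ is empty.

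Because the active set only grows, every goal used during an episode belongs to $\mathcal G_T\cup\mathcal C_T$. In particular, $K=1$ requires at most one more goal than the hindsight estimator, and only when $G$ becomes active.

**Theorem 4.2** (Domination). *The distribution $M_t$ in Eq. 3 is a sketch of $p$. The estimator $Y_t$ is unbiased for $\nabla\eta_t$, its weights are non-negative and sum to at most one, and*

$$Y_t=\mathbb E[X_t^{\rm c}\mid H_t,M_t].$$

*If the policy is positive, then also $Y_t=\mathbb E[X_t^{\rm h}\mid H_t,M_t]$. Consequently, every convex function $\ell$ satisfies $\mathbb E\,\ell(Y_t)\leq\mathbb E\,\ell(X^{\rm c}_t)$ and, for a positive policy, $\mathbb E\,\ell(Y_t)\leq\mathbb E\,\ell(X^{\rm h}_t)$.*

*More generally, any estimator $X(H_T,G)$ is dominated in the same sense by*

$$\sum_g\frac{M_T(g)L_T(g)}{Z_T(M_T)}\,X(H_T,g).\tag{4}$$

Expression 4 applies, for instance, to the whole sum $\sum_tX_t^{\rm h}$, or to a conventional estimator with a baseline.

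Two quantities determine how much is gained. For a history of positive probability, let

$$\alpha(h)=\sum_{g\in\mathcal G_t}p(g\mid h),\qquad c(h)=p(\mathcal I_t)\sum_{g\in\mathcal I_t}\frac{p(g\mid h)^2}{p(g)}.$$

The first is the posterior probability that the original goal is active. The second measures how strongly the posterior concentrates on particular inactive goals.

**Theorem 4.3** (Variance). *Let $h$ have positive probability and $F_t\neq0$. Then $\mathbb E[Y_t\mid h]=X_t^*$ and*

$$\operatorname{Cov}[Y_t\mid h]=(\kappa-1)X_t^*X_t^{*\top},\qquad\kappa=\sum_\mu\rho_h(\mu)\frac{Z_t(p)}{Z_t(\mu)}.$$

*For every positive $c\geq c(h)$,*

$$\kappa-1\leq\frac{2c}{K}+\frac{e^{-K/(8c)}}{\alpha(h)}.$$

With a single active goal, the conventional estimator satisfies the same covariance formula with $\kappa=1/\alpha(h)$. This penalty for sparse rewards is therefore suppressed exponentially in $K$.

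Reducing the variance of each term does not control the covariances between terms (Liu et al., 2020). The next estimator controls the whole sum. It borrows the ideas of switching between estimators (Y.-X. Wang et al., 2017) and of correcting truncated weights (Z. Wang et al., 2017), but it requires no reward or value model beyond $r$ and remains exactly unbiased.

Let $B_t(g)=\sum_{u\leq t}\|f_u(g)\|$, and define

$$\beta_t=\sum_gp(g)L_t(g)\|f_t(g)\|,\qquad\gamma_t=\sum_gp(g)L_t(g)\left[B_t(g)^2-B_{t-1}(g)^2\right].$$

Both sums involve only active goals. If $Z_t(\mu)>0$, let $\Lambda_t(\mu)=\sum_{u\leq t}\beta_u/Z_u(\mu)$. Let $\chi_t(\mu)=1$ if

$$Z_t(\mu)>0\quad\text{and}\quad\beta_t\left[\Lambda_t(\mu)+\Lambda_{t-1}(\mu)\right]\leq\gamma_t,$$

and let $\chi_t(\mu)=0$ otherwise. Draw $G_1,\ldots,G_K$ independently from $p$. Let $M'$ be their empirical distribution, and let $M$ be the empirical distribution of $G,G_2,\ldots,G_K$.

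The *absolute second moment* of an estimator $\sum_{t,g}w_t(g)f_t(g)$ with non-negative weights is $\mathbb E[(\sum_{t,g}w_t(g)\|f_t(g)\|)^2]$. Let $\mathcal M^{\rm c}$, $\mathcal M^{\rm h}$, and $\mathcal M^*$ denote this quantity for the three estimators of Section 3, summed over $t$.

**Theorem 4.4** (Hindsight policy gradient, switching formulation). *The estimator*

$$U=\sum_{t=1}^T\left[\chi_t(M)\frac{F_t}{Z_t(M)}+\big(1-\chi_t(M')\big)f_t(G)\right]$$

*is unbiased for $\nabla\eta$ and satisfies the following bounds.*

1. *For every policy, $\mathbb E\|U\|^2\leq2\mathcal M^{\rm c}$.*
2. *For a positive policy, $\mathbb E\|U\|^2\leq2\mathcal M^{\rm h}$.*
3. *If $\sum_gp(g\mid h)^2/p(g)\leq c$ for every history of positive probability, then $\mathbb E\|U\|^2\leq4\mathcal M^*+2Te^{-K/(8c)}\mathcal M^{\rm c}$.*

If each episode yields at most one non-zero reward, as in the experiments of Rauber et al. (2019), then $\mathcal M^{\rm c}$ is the ordinary second moment of the conventional estimator.

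## 5 Optimal hindsight gradient estimators

This section shows that $Y_t$ cannot be improved at the same cost. Appendix B contains the proofs. We assume that $p$ is uniform on $n$ goals, and we fix $t$, $\theta$, and the action set.

A *problem* consists of states, an initial distribution, transition probabilities, a policy, and rewards. The *record* of a goal along a history lists its action probabilities and their gradients at $s_1,\ldots,s_{t-1}$.

A *procedure* receives $H_t$, $G$, the rewards $r(s_k,\cdot)$ for $k\leq t$, and the records of $G$ and of the active goals. It may request further records, adaptively and at random, and then outputs a vector. It has no other access to the problem. It has *budget* $K$ if it sees the records of at most $K$ inactive goals, counting $G$ when $G$ is inactive. It is *unbiased* if its output has mean $\nabla\eta_t$ on every problem. This definition allows negative weights, nonlinear rules, baselines, and arbitrary ways of choosing goals.

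The *variant* $P^{\sigma,\xi}$ of a problem $P$ renames the goals by a permutation $\sigma$, in both policy and rewards, and multiplies the rewards at step $t$ by $\xi\in\{-1,1\}$. Its gradient is $\xi\nabla\eta_t$. A procedure $\Psi$ is *equivariant* if the law of $\xi\Psi(P^{\sigma,\xi})$ never depends on $(\sigma,\xi)$. The estimators of Section 3 and $Y_t$ are equivariant.

The following is our main result.

**Theorem 5.1** (Uniform optimality). *Let $\Psi$ be an unbiased procedure with budget $K\geq1$. For every problem $P$ and every convex function $\ell$,*

$$\frac1{2\,n!}\sum_{\sigma,\xi}\mathbb E\,\ell\big(\xi\Psi(P^{\sigma,\xi})\big)\geq\mathbb E\,\ell\big(Y_t(P)\big).$$

*In particular, $Y_t$ has the smallest covariance matrix among equivariant unbiased procedures with budget $K$, simultaneously on every problem. Among all unbiased procedures with budget $K$, it minimizes the worst variance over the variants of any problem, in every direction.*

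If rewards occur only at the last step, this identifies the optimal estimator of the whole gradient $\nabla\eta$. Theorem 4.3 gives its conditional variance exactly.

One might hope to do better by coupling the episodes in a batch. A *batch procedure* receives $N$ independent episodes up to step $t$, has budget $K$ along each of them, and may combine its observations arbitrarily. A *$J$-fold replica* of $P$ is a problem that starts uniformly at random in one of $J$ variants of $P$ with disjoint states.

**Theorem 5.2** (Optimality for batches). *Fix a problem $P$, a vector $v$, and $J\geq N$. Let $s^2=\mathbb E[(v^\top Y_t(P))^2]$. On every $J$-fold replica of $P$, the batch average of $v^\top Y_t$ has variance at most $s^2/N$. For every unbiased batch procedure $\Psi$ with budget $K$, there is a $J$-fold replica on which*

$$\operatorname{Var}[v^\top\Psi]\geq\left(1-\frac{N^2}{J}\right)\frac{s^2}{N}.$$

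The last result drops unbiasedness and allows a random budget. Call a history of positive probability *$c$-regular* if $c(h)\leq c$ and $\alpha(h)\geq1/n$.

**Theorem 5.3** (Cost of approximating the full mixture). *Let $16\leq c\leq n$ and $0<\varepsilon\leq1/2000$. Consider the requirement that*

$$\mathbb E\big[\|\Psi-X_t^*\|^2\mid h\big]\leq\varepsilon\|X_t^*\|^2$$

*at every $c$-regular history of every problem, and let*

$$k^*=\min\left\{n,\ c\left(\frac1\varepsilon+\log n\right)\right\}.$$

*The estimator $Y_t$ meets this requirement with budget $O(k^*)$. Conversely, already for $t=2$, two actions, and one parameter, every procedure that meets it sees $\Omega(k^*)$ inactive records in expectation given some $c$-regular history. The constants are universal.*

For fixed $c$ and $\varepsilon$, the $n$ evaluations of the balance heuristic can thus be replaced by $\Theta(\log n)$ evaluations of inactive goals, and by no fewer.

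## 6 Examples

This section illustrates the results on two environments that allow exact calculations.

### 6.1 Two-action environment

Let $T=2$, and let the goal $(i,j)$ be uniform on $\{0,1\}\times\{1,\ldots,n/2\}$. The agent chooses action $i$ with probability $\theta\in[1/2,1)$. Action $a$ leads to the state $(a,j')$, where $j'$ is uniform. The reward is one if this state equals the goal, and zero otherwise.

Every history has $F_2=1/n$, $Z_2(p)=1/2$, $\alpha(h)=2\theta/n$, and $c(h)\leq2$. Hence $X_2^*=2/n=\nabla\eta$. The formula for $\kappa$ in Theorem 4.3, whose proof applies to every sketch allowed by Theorem 4.1, gives the last three rows below.

| Estimator | Variance divided by $(\nabla\eta)^2$ |
|---|---|
| Conventional | $n/(2\theta)-1$ |
| Hindsight (Theorem 3.1) | $1/(4\theta(1-\theta))-1$ |
| Random mixture of $G$ and $K-1$ independent goals | at least $2^{-K-1}/(1-\theta)-1$ |
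| Normalized (Eq. 3) | at most $4/K+ne^{-K/16}$ |

The third row follows from the event that all $K$ goals prefer the action that was not taken. The first row grows with $n$, and the next two diverge as the policy becomes deterministic. For $K=\lceil32\log n\rceil$, the last row is $O(1/\log n)$, uniformly in $\theta$.

### 6.2 Corridor environment

The goal is uniform on positions $1,\ldots,n$ of a corridor. The agent enters with probability $\theta$, walks to its goal, receives a reward of one, and stops. Thus $\nabla\eta=1$.

Stopping violates positivity. If the formula of Theorem 3.1 is applied anyway, it gives weight $1/n$ to each visited position and has mean $(n+1)/(2n)$. In comparison, Eq. 3 gives weight $1/(n-j+1)$ to position $j$ and has mean one for every $K$.

## 7 Conclusion

We extended the per-decision hindsight policy gradient to arbitrary policies and replaced its likelihood ratios by bounded weights that dominate them. For uniformly distributed goals, these weights are optimal for every evaluation budget. We also determined the budget needed to approximate the full mixture.

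The optimality results concern procedures that learn about the policy only by evaluating it, and that estimate each $\nabla\eta_t$ from the first $t$ steps. When rewards occur at several steps, Expression 4 and Theorem 4.4 control the whole return, but we have not proved that either is optimal for it. That question remains open, as does optimality for non-uniform goals. We have not tested the estimators empirically.

## A Normalized hindsight policy gradients

This appendix proves the results of Section 4. We write $\mathbb E_\rho$ for an expectation over $\mu\sim\rho_h$.

### A.1 Theorem 4.1

*Proof.* By Eq. 2,

$$\mathbb P(H_t=h,G=g,M_t=\mu)=D(h)\rho_h(\mu)\mu(g)L_t(g).\tag{5}$$

This also holds when $q(g)=0$, because then $\rho_h(\mu)\mu(g)=0$. Summing over $g$,

$$\mathbb P(H_t=h,M_t=\mu)=D(h)\rho_h(\mu)Z_t(\mu).\tag{6}$$

Thus $Z_t(M_t)>0$ almost surely. Using the hypothesis and Eq. 1,

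$$\mathbb E\left[\frac{F_t}{Z_t(M_t)}\right]=\sum_hD(h)F_t\sum_{\mu:Z_t(\mu)>0}\rho_h(\mu)=\nabla\eta_t.\qquad\square$$

### A.2 Theorem 4.2

*Proof.* If $\mathcal I_t$ is empty, then $M_t=p$ is a sketch. Otherwise, let $\rho_h$ be the law of the distribution in Eq. 3 when $\mathcal C_t$ is sampled from $\mathcal I_t$ without regard to $G$. Sampling is without replacement if $p$ is uniform, and independent from $p(\cdot\mid\mathcal I_t)$ otherwise. The mean of $\rho_h$ is $p$.

If $g$ is active, then $\mu(g)/p(g)=1$, and given $G=g$ the list produces the law $\rho_h$. If $g$ is inactive, then $\mu(g)/p(g)$ is proportional to the number of occurrences of $g$ in the sample. By exchangeability, reweighting by this number has the same effect on $\mu$ as conditioning the first entry to be $g$. This is what the list does, so Eq. 2 holds.

If $F_t\neq0$, some active goal has positive likelihood, and so $Z_t(\mu)>0$. Theorem 4.1 then gives unbiasedness. Dividing Eq. 5 by Eq. 6,

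$$\mathbb P(G=g\mid H_t,M_t)=\frac{M_t(g)L_t(g)}{Z_t(M_t)}.$$

For active goals, these probabilities are the weights of $Y_t$. For inactive goals, $f_t(g)=0$. Hence $Y_t=\mathbb E[f_t(G)\mid H_t,M_t]$. For a positive policy,

$$\mathbb E[X_t^{\rm h}\mid H_t,M_t]=\sum_g\frac{M_t(g)L_t(g)}{Z_t(M_t)}\frac{F_t}{L_t(g)}=Y_t.$$

Likewise, Expression 4 equals $\mathbb E[X(H_T,G)\mid H_T,M_T]$. The inequalities follow from Jensen's inequality. $\square$

### A.3 Theorem 4.3

*Proof.* Let $R=Z_t(\mu)/Z_t(p)$, so that $\mathbb E_\rho R=1$ and $Y_t=X_t^*/R$ when $M_t=\mu$. By Eq. 6, the law of $M_t$ given $h$ has density $R$ with respect to $\rho_h$. The conditional mean is therefore $X_t^*$, and the conditional second moment is $\mathbb E_\rho[1/R]\,X_t^*X_t^{*\top}$.

The bound is trivial if $M_t$ always equals $p$. Otherwise, under $\rho_h$,

$$R=\alpha(h)+\frac1K\sum_{g\in\mathcal C_t}V(g),\qquad V(g)=\frac{p(\mathcal I_t)L_t(g)}{Z_t(p)}.$$

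Each sampled value of $V$ is non-negative and has second moment $c(h)$. Splitting according to whether $R>1/2$ and using $R\geq\alpha(h)>0$,

$$\kappa-1=\mathbb E_\rho\left[\frac{(R-1)^2}{R}\right]\leq2\operatorname{Var}_\rho[R]+\frac{\mathbb P_\rho(R\leq1/2)}{\alpha(h)}.$$

Lemma C.2 completes the proof. $\square$

### A.4 Theorem 4.4

*Proof.* Let $\rho$ be the law of $M'$, which is independent of the episode. By the exchangeability argument in Appendix A.2, $M$ is a sketch of $p$ with $\rho_h=\rho$ at every step. By Eq. 6, the two parts of the term for step $t$ have means

$$\sum_hD(h)F_t\,\mathbb E_\rho[\chi_t]\qquad\text{and}\qquad\sum_hD(h)F_t\,\mathbb E_\rho[1-\chi_t].$$

They sum to $\nabla\eta_t$, so $U$ is unbiased.

For $0=z_0\leq z_1\leq\cdots\leq z_T$ and $b_t\in\{0,1\}$,

$$\Big(\sum_tb_t(z_t-z_{t-1})\Big)^2\leq\sum_tb_t(z_t^2-z_{t-1}^2).$$

Indeed, the partial sums $y_t$ on the left satisfy $y_t\leq z_t$ and $y_t^2-y_{t-1}^2=b_t(z_t-z_{t-1})(y_t+y_{t-1})$.

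Since $\|F_t\|\leq\beta_t$, applying this inequality to $\Lambda_t(M)$ and to $B_t(G)$ gives

$$\tfrac12\|U\|^2\leq\sum_t\chi_t(M)\big[\Lambda_t(M)^2-\Lambda_{t-1}(M)^2\big]+\sum_t\big(1-\chi_t(M')\big)\big[B_t(G)^2-B_{t-1}(G)^2\big].$$

Let $\Gamma_t(\mu)=\beta_t[\Lambda_t(\mu)+\Lambda_{t-1}(\mu)]$ if $Z_t(\mu)>0$, and $\Gamma_t(\mu)=\infty$ otherwise. In the first case, $\Gamma_t=Z_t\cdot(\Lambda_t^2-\Lambda_{t-1}^2)$. Taking expectations with Eq. 6 and using the definition of $\chi_t$,

$$\mathbb E\|U\|^2\leq2\sum_{t,h}D(h)\,\mathbb E_\rho\min\{\Gamma_t(\mu),\gamma_t\}.\tag{7}$$

Histories of probability zero contribute nothing and are omitted from now on. By telescoping,

$$\mathcal M^{\rm c}=\sum_{t,h}D(h)\gamma_t,\qquad\mathcal M^*=\sum_{t,h}D(h)\Gamma_t(p),\qquad\mathcal M^{\rm h}=\sum_{t,h}D(h)\sum_gp(g)\Gamma_t(\delta_g),$$

where the last equality assumes a positive policy.

The first bound now follows from Eq. 7. For a positive policy, $\Gamma_t$ is convex in $\mu$, so $\mathbb E_\rho\Gamma_t(\mu)\leq\sum_gp(g)\Gamma_t(\delta_g)$. This gives the second bound.

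For the third, apply Lemma C.2 to $L_u(G_j)/Z_u(p)$, which has mean one and second moment at most $c$. Outside an event of probability at most $Te^{-K/(8c)}$, we have $Z_u(\mu)\geq Z_u(p)/2$ for all $u\leq t$, and hence $\Gamma_t(\mu)\leq2\Gamma_t(p)$. On that event, bound the minimum in Eq. 7 by $\gamma_t$. $\square$

## B Optimal hindsight gradient estimators

This appendix proves the results of Section 5.

### B.1 Theorem 5.1

*Proof.* Let $\bar\Psi$ draw $(\sigma,\xi)$ uniformly, run $\Psi$ on the corresponding variant, and multiply the output by $\xi$. This procedure is unbiased, and the left side of the claimed inequality is $\mathbb E\,\ell(\bar\Psi)$. By Jensen's inequality, it suffices to couple $\bar\Psi$ with the list of Section 4 so that

$$\mathbb E[\bar\Psi\mid H_t,\mathcal C_t]=Y_t.\tag{8}$$

*Removing adaptivity.* Generate $\sigma$ only as it is needed. First give $G$ and the active goals distinct, uniformly random names. Together with $\xi$, this determines the initial input of $\Psi$, since all other names have zero rewards along the history. Whenever $\Psi$ requests an unassigned name, assign it to the first unnamed goal in the list. That goal is uniform among the unnamed goals, so the output has the correct law. Because of the budget, every inactive goal seen belongs to $\mathcal C_t$.

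*Reduction to a symmetric function.* Fix a history $h$ of positive probability in $P$. Let $m=|\mathcal I_t|$, and replace $K$ by $\min\{K,m\}$. Let $x_g$ be the record of an inactive goal $g$, and let $\mathcal X$ be the finite set of such records in $P$.

The output of $\bar\Psi$ is a function of the following:

- the history, the rewards along it, and the active records;
- the value of $G$ if it is active, and otherwise only the fact that it is inactive;
- the sequence of records of the goals in $\mathcal C_t$;
- independent randomness.

Given $G=g$ and $\mathcal C_t=C$, the goals in $C\setminus\{g\}$ appear in uniformly random order. The conditional mean of $\bar\Psi$ therefore has the form $\psi_g(x_C)$ if $g$ is active, and $\psi(x_g;x_{C\setminus\{g\}})$ if $g\in C$. These functions are symmetric in $x_C$ and in $x_{C\setminus\{g\}}$, respectively. They are the same in every problem that shares $h$, the rewards along $h$, and the active records.

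Define

$$\Phi(x_C)=\frac1n\sum_{g\in\mathcal G_t}L_t(g)\psi_g(x_C)+\frac m{nK}\sum_{g\in C}L_t(g)\psi(x_g;x_{C\setminus\{g\}}),$$

omitting terms with $L_t(g)=0$, and omitting the second sum if $m=0$. A record determines its likelihood, so $\Phi$ is a symmetric function on $\mathcal X^K$. By Eq. 5, in every such problem,

$$\mathbb E\big[\bar\Psi\,\mathbf 1\{H_t=h,\mathcal C_t=C\}\big]=D(h)\binom mK^{-1}\Phi(x_C).\tag{9}$$

*Identifying $\Phi$.* For any $x\in\mathcal X^m$, construct a problem $P_x$ as follows. The initial state is $s_1$. For $k<t$, action $a_k$ leads from $s_k$ to $s_{k+1}$, and every other action leads into a chain of new states without rewards. Along $h$, the rewards and the policies of active goals are those of $P$. Each inactive goal $g$ follows the policy of a goal of $P$ whose record is $x_g$.

In $P_x$, we have $D(h)=1$ and $\nabla\eta_t=F_t$, which does not depend on $x$. Every other history of length $t$ ends in a state without rewards. On such a history the run of $\Psi$ does not depend on $\xi$, so $\bar\Psi$ has conditional mean zero. Unbiasedness on $P_x$ and Eq. 9 show that the values of $\Phi$ are finite and that

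$$\binom mK^{-1}\sum_{|C|=K}\Phi(x_C)=F_t\qquad\text{for every }x\in\mathcal X^m.$$

Lemma C.1, applied to $\Phi-F_t$, gives $\Phi\equiv F_t$. If $m=0$, this is immediate.

Returning to $P$ and dividing Eq. 9 by Eq. 6 yields $F_t/Z_t(M_t)$, which proves Eq. 8. The statements about variance follow by taking $\ell(y)=(v^\top(y-\nabla\eta_t))^2$ and noting that $Y_t$ is equivariant. $\square$

### B.2 Theorem 5.2

*Proof.* On every replica, $v^\top Y_t$ has second moment $s^2$, which gives the upper bound. For the lower bound, we may assume that $\Psi$ first shuffles its episodes, since this does not change its law.

Take problems $P_1,\ldots,P_N$ with disjoint states, and combine them by starting in $P_j$ with probability $\lambda_j$. Let $e(j_1,\ldots,j_N)$ be the mean of $\Psi$ given that episode $i$ occurs in $P_{j_i}$ for every $i$. This function is symmetric and does not depend on $\lambda$. Unbiasedness gives

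$$\sum_{j_1,\ldots,j_N}\lambda_{j_1}\cdots\lambda_{j_N}\,e(j_1,\ldots,j_N)=\Big(\sum_j\lambda_j\nabla\eta_t(P_j)\Big)\Big(\sum_j\lambda_j\Big)^{N-1}.$$

Both sides are homogeneous of degree $N$ and agree on the simplex, so they agree as polynomials. Comparing the coefficients of $\lambda_1\cdots\lambda_N$,

$$e(1,\ldots,N)=\frac1N\sum_j\nabla\eta_t(P_j).\tag{10}$$

Now choose the $J$ variants in a replica independently and uniformly. Condition on the copies visited by the episodes, and suppose that they are distinct. Generate each renaming from a separate list, as in Appendix B.1. For episode $i$, let $\xi_i$ be its sign, and let $H^i$, $\mathcal C^i$, and $Y^i$ be its history, sample, and estimator in the original problem $P$. The signs are independent of these variables.

Regard $N\Psi$ as a procedure for episode $i$ alone, which simulates the other episodes internally. The other signs have mean zero. By Eq. 10, this procedure is unbiased on every problem whose states avoid the other copies. The new states in Appendix B.1 can be chosen to avoid them, so Eq. 8 gives

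$$\mathbb E[\xi_iN\Psi\mid H^i,\mathcal C^i]=Y^i.$$

Let $W=N^{-1}\sum_i\xi_iv^\top Y^i$. Then $\mathbb E[W\,v^\top\Psi]=s^2/N=\mathbb E[W^2]$. By the Cauchy–Schwarz inequality, $\mathbb E[(v^\top\Psi)^2]\geq s^2/N$ under our conditioning.

The visited copies are distinct with probability at least $1-N(N-1)/(2J)$. The squared mean of $v^\top\Psi$, averaged over replicas, equals $(v^\top\nabla\eta_t(P))^2/J\leq s^2/J$. The average variance is therefore at least

$$\left(1-\frac{N(N-1)}{2J}\right)\frac{s^2}N-\frac{s^2}J\geq\left(1-\frac{N^2}J\right)\frac{s^2}N.\qquad\square$$

### B.3 Theorem 5.3

*Proof.* By Theorem 4.3, any $K\geq\max\{4c/\varepsilon,\ 8c\log(2n/\varepsilon)\}$ suffices. The choice $K=n$ also suffices, since it gives $Y_t=X_t^*$. This proves the upper bound.

For the lower bound, suppose that a procedure meets the requirement and sees at most $k$ inactive records in expectation given each $c$-regular history.

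Consider problems with one initial state and actions $0$ and $1$. Action $1$ leads to a state that gives reward one to a fixed goal $g^*$. All other rewards are zero. Let $h$ be the history that contains action $1$. Near $\theta=0$, goal $g^*$ takes this action with probability $\lambda e^\theta$, where $0<\lambda<1$. Every other goal $g$ takes it with a constant probability $L(g)$. At $\theta=0$,

$$X_2^*=\alpha=\frac{\lambda}{\lambda+\sum_{g\neq g^*}L(g)}.$$

All probabilities below are conditional on $h$.

*The logarithmic term.* Let $b=\lceil n/c\rceil\leq2n/c$ and $\lambda=b/(n-1)$. If $L\equiv0$, then $h$ is $c$-regular, $G=g^*$, and $\alpha=1$. By Markov's inequality, with probability at least $1-4\varepsilon-1/4\geq1/2$, the procedure outputs at least $1/2$ after at most $4k$ requests.

Now let $L=1$ on a uniformly random set of $b$ inactive goals, and $L=0$ on the others. Then $\alpha=1/n$ and $c(h)\leq n/b\leq c$, so $h$ is again $c$-regular. Suppose that $k\leq n/8$. Any fixed collection of at most $4k$ goals misses the random set with probability at least

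$$(1-2b/n)^{4k}\geq(1-4/c)^{4k}\geq e^{-32k/c}.$$

If $G=g^*$ and the requests miss the set, the procedure behaves as it does for $L\equiv0$. An output of at least $1/2$ now has error at least $1/4$. Averaging over the set,

$$\frac{\varepsilon}{n^2}\geq\frac1n\cdot\frac12\,e^{-32k/c}\cdot\frac1{16}.$$

Since $32\varepsilon\leq1$, we conclude that

$$k\geq\min\{n/8,\ (c\log n)/32\}.\tag{11}$$

*The term $c/\varepsilon$.* Suppose first that $\varepsilon\geq c/n$. Let $\lambda=1/2$, $\delta=\sqrt{2000\varepsilon}\leq1$, $q_0=4/c$, and $q_1=(1+\delta)q_0$. Let $u=(n-2)q_0$, so that $u\geq3.5\,n/c$.

Under hypothesis $i\in\{0,1\}$, choose $G$ uniformly among the inactive goals and set $L(G)=1/2$. Independently for each other inactive goal, set $L=1/2$ with probability $q_i$ and $L=0$ otherwise. Given $L$, the goal $G$ is uniform on the inactive goals with $L=1/2$. This is its true law given $h$ and $G\neq g^*$.

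We have $1/\alpha=2+Q$, where $Q\sim\operatorname{Bin}(n-2,q_i)$. Call $L$ *typical* if $|Q-(1+i\delta)u|\leq\delta u/4$. By Chebyshev's inequality, this fails with probability at most $32/(\delta^2u)<1/10$.

For typical $L$, we have $c(h)\leq n/(Q+1)\leq c$ and $1/n\leq\alpha\leq1/2$. Thus $h$ is $c$-regular, and the event $G\neq g^*$ has probability at least $1/2$ in the corresponding problem. Given this event, the mean squared error is at most $2\varepsilon\alpha^2$, and the expected number of requests is at most $2k$.

Let $d=2+(1+\delta/2)u\leq2.5u$. Consider the test that announces $i=1$ if $\Psi<1/d$ and $i=0$ otherwise, and that gives up if more than $20k$ requests are needed. For typical $L$, a wrong announcement implies

$$|\Psi-\alpha|\geq\left|\frac1d-\alpha\right|\geq\frac{\alpha\delta u}{4d}\geq\frac{\alpha\delta}{10}.$$

This has probability at most $200\varepsilon/\delta^2=1/10$. Giving up also has probability at most $1/10$. The test therefore fails with probability at most $3/10$ under each hypothesis, so the two laws of its observations have total variation distance at least $2/5$.

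Each new request reveals an independent Bernoulli variable with parameter $q_i$. The Kullback–Leibler divergence per request is at most

$$\frac{(q_1-q_0)^2}{q_0(1-q_0)}\leq\frac{16\delta^2}{3c}.$$

Pinsker's inequality gives $(2/5)^2\leq10k\cdot16\delta^2/(3c)$, so $k=\Omega(c/\varepsilon)$.

If $\varepsilon<c/n\leq1/2000$, the same argument with $c/n$ in place of $\varepsilon$ gives $k=\Omega(n)$. If $c/n>1/2000$, Eq. 11 gives $k=\Omega(n)$. In all cases $k=\Omega(\min\{n,c/\varepsilon\})$, which together with Eq. 11 gives $k=\Omega(k^*)$. $\square$

## C Fundamental results

This appendix contains two standard results used above.

### C.1 Lemma C.1

**Lemma C.1.** *Let $1\leq K\leq m$, and let $\phi$ be a symmetric vector-valued function on $\mathcal X^K$. If $\sum_{|C|=K}\phi(x_C)=0$ for every $x\in\mathcal X^m$, then $\phi\equiv0$.*

*Proof.* Fix $x_0\in\mathcal X$. We show by induction on $j=0,\ldots,K$ that $\phi(x_1,\ldots,x_j,x_0,\ldots,x_0)=0$ for all $x_1,\ldots,x_j$.

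Apply the hypothesis to $(x_1,\ldots,x_j,x_0,\ldots,x_0)\in\mathcal X^m$. Subsets that omit one of the first $j$ indices contribute zero by induction. Each of the remaining $\binom{m-j}{K-j}>0$ subsets contributes the value in question, which must therefore be zero. $\square$

### C.2 Lemma C.2

**Lemma C.2.** *Let $V_1,\ldots,V_K\geq0$ be independent and identically distributed, or sampled without replacement from a finite population. If $\mathbb EV_1^2\leq c$ and $c>0$, their average $\bar V$ satisfies*

$$\operatorname{Var}[\bar V]\leq c/K,\qquad\mathbb P(\bar V\leq\mathbb EV_1-1/2)\leq e^{-K/(8c)}.$$

*Proof.* Consider the independent case, where the variance bound is immediate. Because $e^{-z}\leq1-z+z^2/2$ for $z\geq0$, every $\lambda>0$ satisfies

$$\mathbb E\,e^{-\lambda K(\bar V-\mathbb EV_1)}\leq e^{K\lambda^2c/2}.$$

Markov's inequality with $\lambda=1/(2c)$ gives the tail bound.

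By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of the sample sum is no larger without replacement than with replacement. Applying this result to the square and to the exponential above proves the remaining case. $\square$
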